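# Octave: Optimal Convex Optimization with Stage-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is split across devices and trained asynchronously, each block of weights receives its gradient after its own delay. The optimal convergence rate is known for equal delays, but for unequal delays the available accelerated guarantees charge every block for the slowest one. We determine the minimax rate of smooth stochastic convex optimization for every profile of delays, up to universal constants, and likewise the optimal linear rate for strongly convex objectives with exact gradients. Both rates are attained by Octave, a momentum method in which each block uses only its own gradients, and our lower bounds hold for all randomized algorithms. The convex rate is governed by the Lorentz $L^{2,1}$ norm of the delays. On a pipeline with $P$ stages, the optimal error can be smaller by a factor of order $P^2/\log^2 P$ than that of waiting for the slowest stage, and larger by a factor of order $\log P$ than the root-mean-square delay predicts.

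## 1 Introduction

Large models are increasingly trained by dividing their weights into *stages* that live on different devices. If the devices never wait for each other, gradients are stale when they are applied, and the staleness depends on the stage. In a pipeline with $P$ stages, the last stage sees its gradient at once, while the first processes about $P$ further batches before its gradient returns [16].

The case of a common delay is well understood. If gradients take $d$ rounds to arrive, the optimal error after $T$ rounds on a smooth convex problem is of order $d^2LR^2/T^2$. It is attained by running Nesterov's method and waiting for each gradient [2, 20].

With unequal delays one can still wait for the slowest stage, but this may be very wasteful. The slow stages may hold an easy part of the problem while the fast stages hold a hard part. Letting every stage run at its own pace is delicate, however, because the objective couples the stages. This leads to the question that we settle: *what is the best possible convergence rate when every stage has its own delay?* The paper is organized around three contributions.

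- In Section 2, we define the model and state the minimax rates for arbitrary delays, smoothness constants, distances and noise levels.
- In Section 3, we present **Octave**, which attains these rates by combining two techniques: averaging on several time scales, and extrapolation matched to the delay.
- In Section 4, we prove matching lower bounds using a least-squares problem built from Haar wavelets. They show that no algorithm can make each stage pay only for its own delay.

### 1.1 Related Work

**A common delay.** Arjevani, Shamir and Srebro [2] proved the lower bounds $\Omega(d^2LR^2/T^2)$ on the error and $\Omega(d\sqrt\kappa\log(1/\epsilon))$ on the number of rounds for span methods. Woodworth et al. [20] treated stochastic gradients and randomized algorithms. These are the closest earlier results, and they correspond to our case $P=1$. Fang et al. [7] obtained acceleration without waiting. DREAM [8] does so at the optimal rate up to logarithmic factors, using a step size of order $d^{-2}$ and an extrapolation of order $d$. Extrapolation proportional to the delay also appears in optimistic online learning [10].

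**Asynchronous pipelines.** PipeMare [21] scales each stage's step size by its delay and extrapolates its weights along a moving average whose time constant is proportional to that delay. Our second technique uses an accumulator of this kind. Ajanthan et al. [1] proved an $O(1/T)$ convex rate for a Nesterov variant with a fixed delay and left the tight rate open. Recent analyses cover stale block SGD [11], Adam with stage-dependent delays [13], and stagewise accumulation [15]. They give upper bounds for particular methods, without acceleration.

**Block-dependent delays.** Even, Hendrikx and Massoulié [6] and Ubl and Hale [18] showed that unaccelerated block methods can use step sizes determined by local delays. The accelerated method of Hannah et al. [9] depends on the maximum delay. To our knowledge, the minimax rate for a general profile of block delays was not previously known.

**Proof tools.** Our upper bound sums inequalities between pairs of iterates, as in performance estimation [5], and extends the anytime online-to-batch conversion [4, 12] to several averages. Momentum on several time scales was used for damping in [14]. Our lower bound generalizes Nesterov's chain [17]. To hide it from the algorithm we use dead zones and random rotations, following [3, 19].

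## 2 Preliminaries

Section 2.1 defines the model. Section 2.2 states the optimal rates and compares them with two baselines.

### 2.1 Model of Stage-Dependent Delays

**Objective.** The weights are $x=(x_1,\dots,x_P)$, with $x_i\in\mathbb R^n$ held by stage $i$. The function $f$ is convex and differentiable, and satisfies

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\sum_i L_i\|x_i'-x_i\|^2 .\tag{1}$$

It has a minimizer $x^*$ with $\|x_i^*\|\le R_i$, where $L_i,R_i>0$. We write $f^*=f(x^*)$.

**Delay.** In round $t=1,\dots,T$ the algorithm chooses a point $y_t$, and the oracle computes $\hat g_t=g_t+\xi_t$ with $g_t=\nabla f(y_t)$. Conditionally on the algorithm's randomness and all earlier noise, $\xi_t$ has mean zero and its $i$th block has second moment at most $\sigma_i^2$. Different blocks of $\xi_t$ may be correlated.

The block $\hat g_{t,i}$ can be used from round $t+d_i$ on. The integer $d_i\ge1$ is the *delay* of stage $i$, so $d_i=1$ is the usual sequential setting. The output $\hat x$ may depend on everything available in round $T$. Algorithms may be randomized and may share information freely between stages. Variable delays bounded by $d_i$ reduce to this model by holding back early arrivals.

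A pipeline with weight stashing gives $d_i=P-i+1$. There, $y_t$ collects the weight versions used by microbatch $t$; see [15, Eq. (1)].

### 2.2 Optimal Rates

Let $\mathcal E(T)$ be the minimax value of $\mathbb E f(\hat x)-f^*$, maximized over the dimension $n$. The symbol $\asymp$ hides only universal constants.

**Theorem 1.** *For all $P$, $T$ and $(d_i,L_i,R_i,\sigma_i)_{i\le P}$,*

$$\mathcal E(T)\asymp\frac{\mathcal H^2}{T^2}+\sum_i\min\Big\{\frac{\sigma_iR_i}{\sqrt T},\,L_iR_i^2\Big\},\qquad \mathcal H=\int_0^T\Big(\sum_{i:\,d_i>s}L_iR_i^2\Big)^{1/2}ds .$$

The quantity $\mathcal H$ is the Lorentz $L^{2,1}$ norm of the delays, truncated at $T$, when stage $i$ has mass $L_iR_i^2$.

For the strongly convex case, write $\|x\|_\mu^2=\sum_i\mu_i\|x_i\|^2$ and $\kappa_i=L_i/\mu_i$. Consider all $f$ satisfying (1) for which $f-\frac12\|\cdot\|_\mu^2$ is convex.

**Theorem 2.** *Let gradients be exact, let every $\kappa_i\ge2$, and let $0<\epsilon\le1/4$. The number of rounds needed to guarantee $\mathbb E\|\hat x-x^*\|_\mu^2\le\epsilon\|x^*\|_\mu^2$ in every dimension is $\asymp\mathcal K\log(1/\epsilon)$, where*

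$$\mathcal K^2=\int_0^{d_{\max}} 2s\,\max_{i:\,d_i>s}\kappa_i\;ds .$$

Table 1 compares these rates with two baselines. The first waits for the slowest stage. The second lets each stage optimize independently, which is valid when $f=\sum_i f_i(x_i)$ is separable. The examples show that no algorithm attains the separable rates on general objectives.

| | $T^2\times$ convex error | Example A | Rounds$/\log(1/\epsilon)$ | Example B |
|---|---|---|---|---|
| Waiting | $d_{\max}^2\sum_iL_iR_i^2$ | $P^2$ | $d_{\max}\max_i\sqrt{\kappa_i}$ | $P^2$ |
| Separable $f$ only | $\sum_id_i^2L_iR_i^2$ | $\log P$ | $\max_id_i\sqrt{\kappa_i}$ | $P$ |
| Octave (optimal) | $\mathcal H^2$ | $\log^2P$ | $\mathcal K$ | $P\sqrt{\log P}$ |

*Table 1: Rates with exact gradients, up to constants. Both examples have $d_i=P-i+1$ and $P\ge2$. Example A has $L_iR_i^2=d_i^{-3}$ and $T\ge P$. Example B has $\kappa_i=2(P/d_i)^2$.*

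Theorem 1 also identifies when waiting is good enough. In the same pipeline with all $L_iR_i^2$ equal, the waiting rate is optimal up to a constant.

**Normalization.** Rescaling $x_i$ by $\sqrt{L_i}$ preserves $L_iR_i^2$, $\sigma_iR_i$ and $\kappa_i$, so from now on $L_i=1$. For Theorem 1 we also assume $d_i\le T$. Replacing $d_i$ by $\min\{d_i,T\}$ changes neither $\mathcal H$ nor the available information.

**Octaves.** Stage $i$ belongs to *octave* $j=j(i)\ge1$ if $2^j\le d_i+1<2^{j+1}$. Sums over $j$ run over the nonempty octaves, whose number is $m\le\log_2(d_{\max}+1)$. Define

$$\rho_j^2=\sum_{j(i)=j}R_i^2,\qquad \bar\kappa_j=\max_{j(i)=j}\kappa_i,\qquad H=\sum_j2^j\rho_j,\qquad K^2=\sum_j4^j\bar\kappa_j .$$

Appendix A shows that

$$H/2\le\mathcal H\le2H,\qquad K/2\le\mathcal K\le2K.\tag{2}$$

Theorems 1 and 2 follow from (2) and Propositions 1 and 2 below.

## 3 Octave

Octave has two parts. The first reduces the coupled problem to one online problem per stage. The second solves each of these problems despite its delay. Proofs are in Appendix B.

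### 3.1 Multiscale averaging (T1)

**The problem.** Proofs of acceleration compare the function value at each query with the values at earlier queries. A fast stage needs comparisons with recent queries. A stage with delay $d$ needs comparisons with queries about $d$ rounds old, whose gradients it has received. Function values do not split across stages, so one set of comparisons must serve all of them.

**The theory.** We give each octave a share $p_j>0$ of the comparisons, with $\sum_jp_j=1$. Put

$$\theta_j=2^{-j-1},\qquad\bar\theta=\sum_jp_j\theta_j,\qquad A_t=t(t+1)/2 .$$

For any sequence of queries, define one running average per octave by $x^j_0=0$ and

$$A_tx^j_t=(1-\theta_j)A_{t-1}x^j_{t-1}+(\theta_jA_{t-1}+t)\,y_t .\tag{3}$$

For $1\le s<t$, let $\lambda^j_{s,t}=\theta_j(1-\theta_j)^{t-1-s}(\theta_jA_{s-1}+s)$. Unrolling (3) gives

$$\sum_{s<t}\lambda^j_{s,t}\,y_s=\theta_jA_{t-1}x^j_{t-1},\qquad\sum_{s<t}\lambda^j_{s,t}=\theta_jA_{t-1}.\tag{4}$$

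Finally, define

$$u_t=(t+\bar\theta A_{t-1})\,y_t-A_{t-1}\sum_jp_j\theta_jx^j_{t-1}.\tag{5}$$

**Lemma 1.** *The point $\hat x=\sum_jp_jx^j_T$ satisfies $A_T(f(\hat x)-f^*)\le\sum_i\Phi_i$, where, with $j=j(i)$,*

$$\Phi_i=\sum_{t=1}^T\Big[\langle g_{t,i},u_{t,i}-tx_i^*\rangle-\frac t2\|g_{t,i}\|^2-\frac{p_j}2\sum_{s<t}\lambda^j_{s,t}\|g_{t,i}-g_{s,i}\|^2\Big].$$

Each $\Phi_i$ involves only the gradients of stage $i$.

**The technique.** Since (5) can be solved for $y_t$, the vector $u_t$ is ours to choose.

**T1:** *Every stage maintains its block of all $m$ averages (3). In round $t$ it chooses $u_{t,i}$ and obtains $y_{t,i}$ from (5). The output is $\hat x=\sum_jp_jx_T^j$.*

### 3.2 Delay-matched extrapolation (T2)

**The problem.** Without delay, we could control $\Phi_i$ by dual averaging, which sets $u_{t,i}=-\eta t\sum_{s<t}s\hat g_{s,i}$. The last $d_i-1$ terms of this sum have not arrived. Omitting them costs about $\eta d_it^2\|g_{t,i}\|^2$ per round.

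**The theory.** We pay for this with the last term of $\Phi_i$, using the identity

$$-\langle g,g'\rangle-\tfrac12\|g-g'\|^2=-\tfrac12\|g\|^2-\tfrac12\|g'\|^2.\tag{6}$$

An extra step along an old gradient $g'$ thus yields a negative multiple of $\|g\|^2$. Averaging over many old gradients keeps the added noise small. With $j=j(i)$, we take

$$u_{t,i}=-\eta_i\Big(t\sum_{s\le t-d_i}s\,\hat g_{s,i}+\frac{36}{\theta_j^2}\sum_{s\le t-d_i}\lambda^j_{s,t}\,\hat g_{s,i}\Big).\tag{7}$$

**Lemma 2.** *If $0<\eta_i\le p_j\theta_j^2/36$, then*

$$\frac{\mathbb E\,\Phi_i}{A_T}\le\frac{\|x_i^*\|^2}{\eta_iT^2}+91\,\eta_i\sigma_i^2T .$$

*If $\eta_i=0$, then $\Phi_i/A_T\le\|x_i^*\|^2/2$.*

**The technique.** The second term of (7) extrapolates the first by order $d_i$ rounds, along a moving average with time constant of order $d_i$. Both sums have one-step recursions, so a stage stores $m+2$ vectors in addition to its queries.

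**T2:** *Stage $i$ chooses $u_{t,i}$ by (7), with*

$$\eta_i=\min\Big\{\frac{p_j\theta_j^2}{36},\ \frac{R_i}{10\,\sigma_iT^{3/2}}\Big\}\ \text{ if }\sigma_i\le R_i\sqrt T,\qquad\eta_i=0\ \text{ otherwise.}$$

*With exact gradients this is simply $\eta_i=p_j\theta_j^2/36$.*

It remains to choose the shares.

**Proposition 1.** *(a) With $p_j=2^j\rho_j/H$, Octave satisfies*

$$\mathbb Ef(\hat x)-f^*\le\frac{144H^2}{T^2}+20\sum_i\min\Big\{\frac{\sigma_iR_i}{\sqrt T},R_i^2\Big\}.$$

*(b) In the setting of Theorem 2, take $p_j=4^j\bar\kappa_j/K^2$ and restart Octave from its output every $\lceil24K\rceil$ rounds. Then each run at least halves $\|\hat x-x^*\|_\mu^2$.*

## 4 Lower Bounds

Dividing the shares among the octaves produces the sum $H=\sum_j2^j\rho_j$, where one might hope for $(\sum_j4^j\rho_j^2)^{1/2}$. We now establish two claims, with proofs in Appendix C.

- *This loss is already present for least squares.*
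- *It cannot be avoided by randomization or by sharing gradients between stages.*

### 4.1 The Haar chain

The Haar filter of length $2^j$ is the polynomial

$$\psi_j(z)=\sum_{l=0}^{2^j-1}\psi_{j,l}z^l=2^{-j}\big(1-z^{2^{j-1}}\big)\sum_{l=0}^{2^{j-1}-1}z^l .$$

Give stage $i$ coordinates $w_{i,k}$ for $k\ge1$, and set $w_{i,k}=0$ for $k\le0$. We write $w_{\ge t}$ for the part of $w$ with $k\ge t$. Choose numbers $\omega_i$ with $\sum_{j(i)=j}\omega_i^2=1$ in each octave, and let $D=\max_i2^{j(i)}$. Define

$$(Bw)_r=\frac12\sum_i\omega_i\sum_l\psi_{j(i),l}\,w_{i,r+l},\qquad r\ge2-D .$$

A *chain* is a function $F(w)=\frac12\|Bw-b\|^2$ with $b_r=0$ for all $r\ge1$. A *finite chain* keeps only the rows up to some index and the columns with $k\le N$.

**Lemma 3.** *We have $\|B\|\le1/2$. Row $r$ involves only columns with $k\ge r$, and column $(i,k)$ involves only rows $r\ge k-d_i$.*

Suppose that the query in round $t$ has $w_{\ge t}=0$. By Lemma 3, the gradient of stage $i$ is supported on $k<t+d_i$. It arrives in round $t+d_i$, so the discovered coordinates advance by at most one index per round, whichever stage is used. At the same time, all octaves fit within a single smoothness budget, because their filters share out the frequency range.

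The next two lemmas show that this slow advance forces a large error.

**Lemma 4.** *Let all $d_i\le T$. There is a finite chain with at most $2T$ rows and a point $w^*$ such that $Bw^*=b$, $\|w_i^*\|=R_i$, and*

$$\sum_r(Bw-b)_r=\frac{H}{8\sqrt{2T}}\quad\text{whenever }w_{\ge T}=0 .$$

*In particular, $F(w)\ge H^2/(512T^2)$ for such $w$.*

**Lemma 5.** *There is a chain on $\ell^2$ for which the minimizer $w^*$ of $F+\frac12\|\cdot\|_\mu^2$ is nonzero and satisfies $\|w^*_{\ge T}\|_\mu^2\ge e^{-16T/K}\|w^*\|_\mu^2$ for all $T\ge1$.*

### 4.2 Arbitrary algorithms

For $c>0$, let $\phi_c$ be the even function with $\phi_c(0)=0$ and $\phi_c'(s)=\min\{(s-c)_+,1/c\}$ for $s\ge0$. For a finite chain, put

$$F_c(w)=\sum_r\phi_c\big((Bw-b)_r\big).$$

This function is nonnegative, convex, Lipschitz and $\frac14$-smooth. It increases to $F$ as $c\downarrow0$.

**Lemma 6.** *Fix a finite chain, $T$, numbers $\mu_i\in[0,\frac12]$, $c,M>0$ and $\delta\in(0,1)$. For all large enough $n$ and every randomized algorithm, there are a block-diagonal matrix $U$ with orthonormal columns and a function $f$ such that:*

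*(a) The function $f-\frac12\|\cdot\|_\mu^2$ is convex and $\frac12$-smooth. Moreover, $f(x)\ge F_c(U^\top x)+\frac12\|x\|_\mu^2$, with equality when $\|x\|\le M$.*

*(b) Given exact gradients of $f$, with probability at least $1-\delta$ the output satisfies either $\|(U^\top\hat x)_{\ge T}\|\le\delta$ or $\min\{\|\hat x\|,f(\hat x)\}\ge M$.*

**Proposition 2.** *(a) In the setting of Theorem 1,*

$$\mathcal E(T)\ge\max\Big\{\frac{H^2}{1024\,T^2},\ \frac1{16}\sum_i\min\Big\{\frac{\sigma_iR_i}{\sqrt T},R_i^2\Big\}\Big\}.$$

*(b) In the setting of Theorem 2 and in large enough dimension, every algorithm with $T$ rounds has an instance with $x^*\ne0$ and $\mathbb E\|\hat x-x^*\|_\mu^2\ge\frac12e^{-16T/K}\|x^*\|_\mu^2$.*

For deterministic algorithms the hard instances can be taken to be quadratic (Appendix C.5).

## 5 Conclusion

We determined the optimal rates of smooth convex and strongly convex optimization when each stage has its own delay. In the convex case, the costs $d_i\sqrt{L_i}R_i$ of stages with comparable delays add in squares, while the costs of different octaves add linearly. Octave attains this rate with one running average per octave, and the Haar chain shows that it cannot be improved.

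Our results assume known delay bounds, and the lower bounds concern high dimension. We have not optimized the constants. Nonconvex objectives, and pipelines whose forward and backward passes use different weights, lie outside the model.

## A Supplementary material for Section 2

We prove (2). A stage in octave $j$ has $2^j-1\le d_i<2^{j+1}$. Hence the integrand of $\mathcal H$ is at most $\sum_j\rho_j\mathbf 1[s<2^{j+1}]$, and that of $\mathcal K^2$ is at most $2s\sum_j\bar\kappa_j\mathbf 1[s<2^{j+1}]$. Integrating gives the upper bounds.

On the interval $I_j=[2^{j-1}-1,2^j-1)$, the two integrands are at least $\rho_j$ and $2s\bar\kappa_j$. These intervals are disjoint, $|I_j|=2^{j-1}$, and $\int_{I_j}2s\,ds=3\cdot4^{j-1}-2^j\ge4^{j-1}$. This gives the lower bounds.

## B Supplementary material for Section 3

### B.1 Proof of Lemma 1

A convex $1$-smooth function satisfies, for all $y,y'$ [17, Theorem 2.1.5],

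$$f(y)-f(y')\le\langle\nabla f(y),y-y'\rangle-\tfrac12\|\nabla f(y)-\nabla f(y')\|^2.\tag{8}$$

Let $\delta_t=f(y_t)-f^*$. Define $\Delta^j_t$ by the recursion (3) with $\delta_t$ in place of $y_t$. By the analogue of (4),

$$A_t\Delta_t^j-A_{t-1}\Delta^j_{t-1}=t\delta_t+\sum_{s<t}\lambda^j_{s,t}(\delta_t-\delta_s).$$

Multiply by $p_j$, sum over $j$ and $t$, and write $\bar\lambda_{s,t}=\sum_jp_j\lambda^j_{s,t}$. Jensen's inequality gives $f(\hat x)-f^*\le\sum_jp_j\Delta_T^j$. Applying (8) to the pairs $(y_t,x^*)$ and $(y_t,y_s)$, we find that $A_T(f(\hat x)-f^*)$ is at most

$$\sum_t\Big[\Big\langle g_t,\ t(y_t-x^*)+\sum_{s<t}\bar\lambda_{s,t}(y_t-y_s)\Big\rangle-\frac t2\|g_t\|^2-\frac12\sum_{s<t}\bar\lambda_{s,t}\|g_t-g_s\|^2\Big].$$

By (4) and (5), the second argument of the inner product is $u_t-tx^*$. Now split the expression into stages, and use $\bar\lambda_{s,t}\ge p_{j(i)}\lambda^{j(i)}_{s,t}$ in stage $i$. ∎

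### B.2 Proof of Lemma 2

We drop the indices $i$ and $j$. If $\eta=0$, then $u_t=0$, and the claim follows from $-\langle g_t,x^*\rangle-\frac12\|g_t\|^2\le\frac12\|x^*\|^2$.

Let $\eta>0$. All iterates are square integrable, since $\nabla f$ is Lipschitz. Put $q=36\eta/\theta^2$, so that $q\le p\le1$. Put $S_t=\sum_{s\le t}s\hat g_s$, with $S_t=0$ for $t\le0$. Then

$$\Phi\le\mathrm I+\mathrm{II}+\mathrm{III}-\sum_t\frac t2\|g_t\|^2,$$

where

$$\mathrm I=\sum_tt\langle g_t,-\eta S_{t-1}-x^*\rangle,\qquad\mathrm{II}=\eta\sum_tt\langle g_t,S_{t-1}-S_{t-d}\rangle,$$

$$\mathrm{III}=q\sum_t\sum_{s\le t-d}\lambda_{s,t}\Big(-\langle g_t,\hat g_s\rangle-\frac12\|g_t-g_s\|^2\Big).$$

**Term I.** Replacing $g_t$ by $\hat g_t$ does not change the expectation. After this replacement the sum equals

$$-\frac\eta2\|S_T\|^2-\langle S_T,x^*\rangle+\frac\eta2\sum_tt^2\|\hat g_t\|^2 .$$

Therefore

$$\mathbb E\,\mathrm I\le\frac{\|x^*\|^2}{2\eta}+\frac\eta2\sum_tt^2\big(\mathbb E\|g_t\|^2+\sigma^2\big).$$

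**Term II.** Write $S_{t-1}-S_{t-d}=\sum_{t-d<s<t}sg_s+\zeta_t$, where $\zeta_t=\sum_{t-d<s<t}s\xi_s$. Martingale differences are orthogonal, so $\mathbb E\|\zeta_t\|^2\le dt^2\sigma^2$. We use

$$\langle tg_t,sg_s\rangle\le\frac{t^2\|g_t\|^2+s^2\|g_s\|^2}2,\qquad\langle tg_t,\zeta_t\rangle\le\frac d2t^2\|g_t\|^2+\frac{\|\zeta_t\|^2}{2d}.$$

Each index occurs in at most $2(d-1)$ pairs $(s,t)$, so

$$\mathbb E\,\mathrm{II}\le\eta\sum_tt^2\Big[\Big(\frac{3d}2-1\Big)\mathbb E\|g_t\|^2+\frac{\sigma^2}2\Big].$$

**Term III.** Let $\nu_t=\sum_{s\le t-d}\lambda_{s,t}$ and $\chi_t=\sum_{s\le t-d}\lambda_{s,t}\xi_s$. Both vanish for $t\le d$. For $t>d$, identity (6) shows that round $t$ contributes at most

$$-\frac q2\nu_t\|g_t\|^2-q\langle g_t,\chi_t\rangle\le-\frac q4\nu_t\|g_t\|^2+\frac{q\|\chi_t\|^2}{\nu_t}.$$

Here $\theta t\ge\theta(d+1)\ge\frac12$, so $\lambda_{s,t}\le\frac12\theta^2t^2+\theta t\le\frac52\theta^2t^2$. It follows that

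$$\mathbb E\|\chi_t\|^2\le\sigma^2\sum_{s\le t-d}\lambda_{s,t}^2\le\tfrac52\theta^2t^2\sigma^2\nu_t .$$

Since $q\theta^2=36\eta$, we obtain

$$\mathbb E\,\mathrm{III}\le\sum_t\Big[-\frac q4\nu_t\,\mathbb E\|g_t\|^2+90\,\eta t^2\sigma^2\Big].$$

**Adding the terms.** Since $d\le1/\theta$, we have $(1-\theta)^{d-1}\ge1/e>1/3$. For $t>d$, equation (4) gives

$$\nu_t=\theta(1-\theta)^{d-1}A_{t-d}\ge\frac\theta6(t^2-2td)\ge\frac{\theta t^2}6-t .$$

The final bound also holds for $t\le d$, where it is negative. The total coefficient of $\mathbb E\|g_t\|^2$ is thus at most

$$\frac32\eta dt^2-\frac q4(t+\nu_t)\le\frac{3\eta t^2}{2\theta}-\frac{q\theta t^2}{24}=0 .$$

Hence $\mathbb E\Phi\le\|x^*\|^2/(2\eta)+91\eta\sigma^2\sum_tt^2$. The lemma follows from $\sum_{t\le T}t^2\le TA_T$ and $A_T\ge T^2/2$. ∎

### B.3 Proof of Proposition 1

(a) If $\sigma_i>R_i\sqrt T$, stage $i$ contributes at most $R_i^2/2$ to the bound of Lemma 1. Otherwise, by Lemma 2, it contributes at most

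$$\frac{144\cdot4^jR_i^2}{p_jT^2}+(10+9.1)\frac{\sigma_iR_i}{\sqrt T}.$$

Sum over $i$ and use $\sum_j4^j\rho_j^2/p_j=H^2$.

(b) Translate the starting point of a run to the origin, and discard gradients still in flight from earlier runs. By strong convexity and Lemmas 1 and 2,

$$\frac12\|\hat x-x^*\|_\mu^2\le f(\hat x)-f^*\le\frac{144K^2}{T^2}\sum_i\frac{\|x_i^*\|^2}{\bar\kappa_{j(i)}}\le\frac{144K^2}{T^2}\|x^*\|_\mu^2 .$$

For $T\ge24K$ the right side is at most $\frac14\|x^*\|_\mu^2$. ∎

## C Supplementary material for Section 4

### C.1 Proof of Lemma 3

The support statements hold because $\psi_{j(i)}$ has degree $2^{j(i)}-1\le d_i$.

For the norm, let $\pi_j(z)=2^{-j}\sum_{0\le l<2^j}z^l$, so that $\pi_0=1$. With $h=2^{j-1}$,

$$\pi_j=\pi_{j-1}\frac{1+z^h}2,\qquad\psi_j=\pi_{j-1}\frac{1-z^h}2 .$$

On the unit circle this gives $|\psi_j|^2=|\pi_{j-1}|^2-|\pi_j|^2$. Telescoping yields the standard Haar bound $\sum_{j\ge1}|\psi_j|^2\le1$. Block $i$ of $B^\top v$ is a restriction of the convolution $\frac12\omega_i\,\psi_{j(i)}*v$. By Parseval's identity, $\|B^\top v\|^2\le\frac14\|v\|^2$. ∎

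### C.2 Proof of Lemma 4

Take $\omega_i=R_i/\rho_{j(i)}$, and keep the rows $r\le T$ and the columns $k\le2T$. The number of rows is $T+D-1\le2T$. Let $w^*_{i,k}=R_i/\sqrt{2T}$ and $b=Bw^*$.

For $1\le r\le T$, every column that row $r$ involves is present. Since $\psi_j(1)=0$, we get $b_r=0$, so this is a chain. For each $l$, exactly $l$ rows $r\le0$ have $r+l\ge1$. Using $\sum_ll\psi_{j,l}=\psi_j'(1)=-2^{j-2}$, we obtain

$$\sum_rb_r=-\frac12\sum_i\frac{\omega_iR_i}{\sqrt{2T}}\,2^{j(i)-2}=-\frac H{8\sqrt{2T}} .$$

A column with $k<T$ has its whole filter within the kept rows, so its entries sum to zero. Thus $\sum_r(Bw)_r=0$ whenever $w_{\ge T}=0$, which proves the identity. The bound on $F$ follows by Cauchy–Schwarz. ∎

### C.3 Proof of Lemma 5

In each octave, set $\omega_i=1$ for one stage with $\kappa_i=\bar\kappa_j$, and $\omega_i=0$ for the others. Consider the characteristic equation

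$$1+\frac14\sum_j\bar\kappa_j\,\psi_j(z)\psi_j(1/z)=0.\tag{9}$$

For $z=e^{-\alpha}$ with $\alpha>0$, and $h=2^{j-1}$, the formula $\psi_j(z)=(1-z^h)^2/(2h(1-z))$ gives

$$-\psi_j(z)\psi_j(1/z)=\frac{\sinh^4(\alpha h/2)}{h^2\sinh^2(\alpha/2)}\ge\sinh^2(\alpha h/2)\ge\frac{\alpha^24^j}{16}.$$

The left side of (9) therefore tends to $1$ as $\alpha\to0$ and is at most $1-\alpha^2K^2/64$. So (9) has a root $z=e^{-\alpha}$ with $0<\alpha\le8/K$.

Let $v_r=z^r$ for $r\ge2-D$, and define

$$w^*_{i,k}=\kappa_i(B^\top v)_{i,k}=\tfrac12\kappa_i\omega_i\,\psi_{j(i)}(1/z)\,z^k,\qquad b=v+Bw^* .$$

For $r\ge1$, the entry $b_r$ is $z^r$ times the left side of (9), so it vanishes. Block $i$ of the gradient of $F+\frac12\|\cdot\|_\mu^2$ at $w^*$ is $-(B^\top v)_i+\mu_iw_i^*=0$. Thus $w^*$ is the minimizer. It is nonzero and geometric in $k$, so $\|w^*_{\ge T}\|_\mu^2=z^{2(T-1)}\|w^*\|_\mu^2$. ∎

### C.4 Proof of Lemma 6

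**The function.** Let $G\ge1$ be a Lipschitz constant of $F_c$. Put $\Lambda=\max\{F_c(0),52G^2,2GM\}$ and $M'=3\Lambda/G$. Define $\varsigma$ by $\varsigma(0)=0$ and $\varsigma'(s)=\min\{s_+/\Lambda,1\}$. For $U=\mathrm{diag}(U_1,\dots,U_P)$, where $U_i\in\mathbb R^{n\times N}$ has orthonormal columns $U_{i,k}$, let

$$h(x)=F_c(U^\top x),\quad\bar h(x)=2G\|x\|-\Lambda,\quad f_0=h+\varsigma(\bar h-h),\quad f=f_0+\tfrac12\|\cdot\|_\mu^2 .$$

The map $(a,a')\mapsto a+\varsigma(a'-a)$ is convex and nondecreasing in both arguments, so $f_0$ is convex. Clearly $f_0\ge h$. There are two extreme regions.

- If $\|x\|\le\Lambda/(2G)$, which includes $\|x\|\le M$, then $\bar h\le0\le h$ and $f_0=h$.
- If $\|x\|\ge M'$, then $\bar h-h\ge G\|x\|-2\Lambda\ge\Lambda$ and $f_0=\bar h-\Lambda/2\ge M$. Also $M'\ge M$.

With $\vartheta=\varsigma'(\bar h-h)$, the gradient is

$$\nabla_if(x)=(1-\vartheta)\sum_k\partial_{i,k}F_c(U^\top x)\,U_{i,k}+\Big(\frac{2G\vartheta}{\|x\|}+\mu_i\Big)x_i .\tag{10}$$

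The function $\vartheta$ is $(3G/\Lambda)$-Lipschitz and vanishes for $\|x\|\le\Lambda/(2G)$. Hence $\nabla f_0$ is locally Lipschitz, and almost everywhere its Jacobian is

$$(1-\vartheta)\nabla^2h+\vartheta\nabla^2\bar h+(\nabla\bar h-\nabla h)\nabla\vartheta^\top .$$

This has norm at most $\frac14+4G^2/\Lambda+9G^2/\Lambda\le\frac12$, which proves (a).

**Good queries.** We regard $\hat x$ as the query of round $T$. Let $\beta=\min\{c,\delta\}/M'<1$, and call $y_t$ *good* if $\|(U^\top y_t)_{\ge t}\|\le\beta\|y_t\|$. A good output satisfies one of the alternatives in (b).

For a good query, the terms of (10) with $k\ge t+d_i$ vanish. If $\|y_t\|\ge M'$, this is because $\vartheta=1$. Otherwise $\|(U^\top y_t)_{\ge t}\|\le c$. By Lemma 3, the residuals in rows $r\ge t$ then lie in $[-c,c]$, where $\phi_c'=0$, and columns with $k\ge t+d_i$ involve only these rows.

**An auxiliary game.** Draw the $U_i$ independently and uniformly. A player makes queries $y_1,\dots,y_T$. After query $t$ it is told $U^\top y_t$, and then, if $t\le N$, it is given the columns $U_{i,t}$ for all $i$.

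The player runs our algorithm. In round $t+d_i$ it passes on the vector (10) at $y_t$, with the terms $k\ge t+d_i$ deleted. It can do so because it holds the remaining columns by then, and the coefficients in (10) depend only on $\|y_t\|$ and $U^\top y_t$. If all queries in the game are good, then by induction on $t$ the game coincides with the true run. It remains to show that they are all good with probability at least $1-\delta$.

**Hidden columns stay hidden.** Fix $i$, and condition on the algorithm's randomness and on the other blocks of $U$. At any step of the game, let $V\subseteq\mathbb R^n$ be the span of the blocks $y_{s,i}$ queried so far and the columns of $U_i$ revealed so far. Then $\dim V\le2T$. Let $\Pi$ be the orthogonal projection onto $V$, and define

$$\Psi=\sum_{k\text{ unrevealed}}\|\Pi U_{i,k}\|^2 .$$

Applying to $U_i$ an orthogonal map that fixes $V$ pointwise leaves the history unchanged. The conditional law of $U_i$ given the history is therefore invariant under such maps. A query adds to $V$ at most one unit direction $e\perp V$, and $e$ is determined by the history. By invariance, each $\langle U_{i,k},e\rangle^2$ has conditional mean at most $1/(n-2T)$. So the total increase $Z_i$ of $\Psi$ over all query steps satisfies

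$$\mathbb EZ_i\le\frac{TN}{n-2T}.$$

Now consider a step that reveals $U_{i,l}$, and let $a=\|\Pi U_{i,l}\|^2$. If $a=1$, then $V$ is unchanged and $\Psi$ decreases. Otherwise $V$ gains the direction $e=(U_{i,l}-\Pi U_{i,l})/\sqrt{1-a}$. For $k\ne l$, orthogonality of the columns gives

$$\langle U_{i,k},e\rangle^2=\frac{\langle\Pi U_{i,k},\Pi U_{i,l}\rangle^2}{1-a}\le\frac a{1-a}\|\Pi U_{i,k}\|^2 .$$

The new value of $\Psi$ is thus at most $(\Psi-a)/(1-a)$, which is at most $\Psi$ whenever $\Psi\le1$.

Consequently, if $Z_i\le\beta^2$ then $\Psi\le\beta^2$ throughout the game. Just after query $t$ we have $y_{t,i}\in V$, and hence $\sum_{k\ge t}\langle U_{i,k},y_{t,i}\rangle^2\le\beta^2\|y_{t,i}\|^2$. By Markov's inequality and a union bound over $i$, all queries are good except with probability

$$\frac{PTN}{(n-2T)\beta^2}.$$

This is at most $\delta$ for large $n$. Averaging over $U$ gives a fixed $U$ for which (b) holds. ∎

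### C.5 Proof of Proposition 2

**The delay term in (a).** Apply Lemma 6 to the chain of Lemma 4, with $\mu=0$ and $M=\max\{\|w^*\|,H^2/T^2\}$. Then $f\ge0=f(Uw^*)$, so $x^*=Uw^*$ is a minimizer with $\|x_i^*\|=R_i$.

In the second alternative of Lemma 6(b), the error is at least $H^2/T^2$. In the first, set the coordinates $k\ge T$ of $U^\top\hat x$ to zero. This changes $F_c$ by at most $G\delta$, where $G$ is its Lipschitz constant. Pad the residual with zeros to $2T$ rows. Lemma 4 and Jensen's inequality give

$$f(\hat x)\ge2T\,\phi_c\Big(\frac H{8(2T)^{3/2}}\Big)-G\delta .$$

The first term tends to $H^2/(512T^2)$ as $c\to0$. Choosing first $c$ and then $\delta$ small enough gives $\mathbb Ef(\hat x)-f^*\ge H^2/(1024T^2)$.

**The noise term in (a).** We use the standard two-point argument in each stage. Take $n=1$, independent uniform signs $s_i$, independent $N(0,\sigma_i^2)$ noise, and

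$$f(x)=\sum_i\frac{\ell_i}2(x_i-s_iR_i)^2,\qquad\ell_i=\min\Big\{1,\frac{\sigma_i}{2R_i\sqrt T}\Big\}.$$

Stages with $\sigma_i=0$ contribute nothing to the claimed bound. For the others, the information about $s_i$ is contained in $T$ independent samples from $N(\ell_is_iR_i,\sigma_i^2)$. The Kullback–Leibler divergence between the two signs is $2T\ell_i^2R_i^2/\sigma_i^2\le\frac12$. By Pinsker's inequality, $s_i\hat x_i\le0$ with probability at least $\frac14$. The expected error is therefore at least $\sum_i\ell_iR_i^2/8$, which gives the claim.

**Part (b).** Restrict the chain of Lemma 5 to rows and columns with index at most $N$. The discarded rows vanish on the remaining coordinates. The minimizer of the restricted quadratic is thus the projection of $w^*$ in the Hessian inner product, and it converges to $w^*$ as $N\to\infty$.

For fixed $N$, we have $F_c\to F$ uniformly on compact sets as $c\to0$. The minimizers of $F_c+\frac12\|\cdot\|_\mu^2$ are bounded, so they converge to the minimizer of $F+\frac12\|\cdot\|_\mu^2$. We can therefore choose $N$ and $c$ such that the minimizer $w^\circ$ of $F_c+\frac12\|\cdot\|_\mu^2$ satisfies

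$$\|w^\circ_{\ge T}\|_\mu^2\ge\tfrac34e^{-16T/K}\|w^\circ\|_\mu^2>0 .$$

Apply Lemma 6 with $M=2\|w^\circ\|/\sqrt{\min_i\mu_i}$. Since $\mu_i\le\frac12$, the function $f$ satisfies (1). By Lemma 6(a), its minimizer is $x^*=Uw^\circ$.

In the first alternative of Lemma 6(b), $\|\hat x-x^*\|_\mu\ge\|w^\circ_{\ge T}\|_\mu-\delta$. In the second, $\|\hat x-x^*\|_\mu\ge\|x^*\|_\mu$. Taking $\delta$ small enough proves (b). In particular, accuracy $\epsilon\le1/4$ requires $T\ge\frac K{32}\log(1/\epsilon)$. ∎

**Deterministic algorithms.** Here one can use the quadratic $F(U^\top x)+\frac12\|x\|_\mu^2$ itself, with $n\ge N+T$. After round $t$, choose $U_{i,t}$ orthogonal to the earlier columns and to $y_{1,i},\dots,y_{t,i}$. After round $T$, choose the remaining columns in the same way. Then $(U^\top y_t)_{\ge t}=0$ for all $t$. By Lemma 3, every gradient block depends only on columns chosen before it is delivered, so the construction is consistent. Lemma 4, and Lemma 5 with the truncation above, then apply directly.
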